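\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\def\eop{\hfill\hbox{\vrule height 6pt width 6pt}}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\per}{{\rm per}}
\newcommand{\tw}{{\rm tw}}

\begin{document}

\title{Entropic surface tension in a continuous\\ cell sorting model without elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the cell sorting model of Emily and Fran\c cois, cells are the Dirichlet cells of a Gibbsian marked point process, and surface tensions are read off from the interaction intensities. We ask what the surface tension is when it is measured as a free energy. We treat the planar model with two types at unit activity, with the cell sorting intensities, no elastic term and no constraint on distances between nuclei. The nominal tension is then the adhesion strength $\theta$. Letting first the tissue size and then $\theta$ tend to infinity, we prove that the true tension is $\theta+(1+o(1))\sqrt{(3\pi/2)\log\theta}$. Entropy therefore raises it by an unbounded amount. We also prove that the interface selects its own length scale. All but a vanishing fraction of it consists of edges of length $(1+o(1))\sqrt{(6/\pi)\log\theta}$, each with its two nuclei near its midpoint. Both results rest on a sharp estimate of the probability that a Poisson--Voronoi tessellation contains an almost straight line.
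\end{abstract}

\noindent
{\it {\bf Keywords:} Differential Adhesion - Gibbsian Model - Dirichlet Tessellation - Surface Tension - Large Deviations.}

\section{Introduction}

When cells from two embryonic tissues are mixed, they often separate again, much as two liquids do. Steinberg's Differential Adhesion Hypothesis \cite{Ste} explains this by giving an energy to each contact between cells, and hence a surface tension to the boundary between two tissues. Graner and Glazier \cite{GG} turned the hypothesis into a lattice model. Emily and Fran\c cois \cite{EF} removed the lattice. Their cells are the Dirichlet (or Voronoi) cells of freely placed nuclei, and the energy of a contact is proportional to its length. To choose their parameters, they carry over from the lattice a formula for the surface tension.

That formula gives the energy of a straight boundary. In a Dirichlet tessellation, however, a boundary is straight only if the nuclei on its two sides are mirror images of each other. Straightness thus has a cost in entropy. We ask how large this cost is, and how the tissue arranges its nuclei to keep it low.

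Three groups of earlier works are relevant. The first consists of simulations of Voronoi models with area and perimeter elasticity. Sussman {\it et al.}\ \cite{Sus} found an excess of nearly fourfold vertices along interfaces, and showed that splitting such a vertex costs an energy linear in the displacement. This mechanism reappears in our proof. Yue {\it et al.}\ \cite{Yue} measured a renormalized tension on large scales, and noted that it is hard to compute analytically. The second group is the rigorous theory of continuum Gibbs models. It includes existence theorems for interactions on tessellations \cite{DDG} and phase transitions for Delaunay Potts models with other couplings \cite{BBD,AE}. Interfaces have been analyzed for polygonal Markov fields \cite{Sch} and for the Widom--Rowlinson model \cite{dH}. The third group concerns short paths in Poisson--Delaunay graphs \cite{BTZ,CD}. In particular, Chenavier and Devillers \cite{CD} proved by a block argument that almost straight paths are unlikely. We know of no earlier sharp rate for such paths, and of no asymptotic formula for the surface tension of a Gibbsian Voronoi model.

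We answer the question for two cell types in the plane, with the cell sorting intensities of \cite{EF} and with the elastic term switched off. At unit activity and large adhesion strength $\theta$, the tension exceeds its nominal value $\theta$ by $(1+o(1))\sqrt{(3\pi/2)\log\theta}$. The interface is essentially a chain of mirror pairs of nuclei, separated by empty discs of diameter about $\sqrt{(6/\pi)\log\theta}$. For comparison, the square lattice Ising model with the same energy per unit length has axial tension $\theta+\log\tanh(\theta/2)$ \cite{Ons}. There the correction is negative and tends to zero.

Section \ref{Sec:Model} defines the model and its surface tension. Section \ref{Sec:Math} reduces the problem to estimates on the Poisson process. Section \ref{Sec:Results} contains the main theorems. Three lemmas are proved in the Appendix.

\section{The continuous model and its surface tension}\label{Sec:Model}

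\paragraph{The continuous model.}
A configuration $\varphi=\{(x_1,\tau_1),\dots,(x_n,\tau_n)\}$ consists of nuclei $x_i$ with types $\tau_i$. The Hamiltonian of \cite{EF} is
$$
H(\varphi)=\sum_{i\sim j}|{\rm Dir}(x_i\cap x_j)|\,J(\tau_i,\tau_j)+\lambda\sum_i(|{\rm Dir}(x_i)|-A_{\tau_i})^2\,\Gamma(A_{\tau_i}).
$$
The first sum weights the length of each Dirichlet edge by an intensity $J$. The second is an elastic penalty on cell areas. Throughout, there are two types, $1$ and $2$, and
\begin{equation}\label{Eq:Par}
J(1,2)=1,\qquad J(1,1)=J(2,2)=0,\qquad \lambda=0 .
\end{equation}
Thus $H$ is the total length of the edges between unlike cells. No bounds are imposed on the distances between nuclei.

We place the nuclei in $[0,L)^2$ and repeat them periodically. In the {\em periodic} ensemble the types are repeated too. In the {\em twisted} ensemble, translation by $(L,0)$ preserves the types and translation by $(0,L)$ exchanges them. In both cases $H$ is the length per period, that is, on the torus of side $L$. The partition functions $Z^\per$ and $Z^\tw$ are given by
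$$
Z=\sum_{n\ge1}\frac1{n!}\int_{([0,L)^2)^n}\sum_{\tau\in\{1,2\}^n}e^{-\theta H(\varphi)}\,dx_1\cdots dx_n ,
$$
and the normalized weights define the Gibbs laws $P^\per$ and $P^\tw$.

\paragraph{Surface tensions.}
The tension used in \cite{EF} is $\gamma_{12}=J(1,2)-(J(1,1)+J(2,2))/2$. Under (\ref{Eq:Par}) it predicts a cost $\theta\gamma_{12}=\theta$ per unit length. The thermodynamic tension is the free energy per unit length of the boundary forced by the twist:
$$
\sigma_-(\theta)=\liminf_{L\to\infty}\frac1L\log\frac{Z^\per}{Z^\tw},\qquad
\sigma_+(\theta)=\limsup_{L\to\infty}\frac1L\log\frac{Z^\per}{Z^\tw}.
$$
Our normalization loses nothing. If each type has activity $z$ and $J(1,2)=\gamma>0$, then by scaling the tensions are $\sqrt z\,\sigma_\pm(\theta\gamma/\sqrt z)$.

\paragraph{Interfaces.}
A {\em winding cycle} is a simple cycle of Dirichlet edges that goes around the torus an odd number of times horizontally. Its length is at least $L$. An {\em interface} is a winding cycle whose edges all separate unlike cells. Every twisted configuration has one, because its unlike edges decompose into simple cycles and cross a generic vertical circle an odd number of times.

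An edge is {\em $(\varepsilon,s)$-regular} if its length lies in $[(1-\varepsilon)s,(1+\varepsilon)s]$ and the two nuclei it separates are within $\varepsilon s$ of its midpoint. Each endpoint of such an edge is the center of an empty disc of radius about $s/2$.

\section{Contours and straight paths}\label{Sec:Math}

Let $\omega$ be a Poisson process of intensity one on the torus, with law $\Pb$. We identify it with its periodic lift. Let $r(y)$ be the distance from $y=(y_1,y_2)$ to $\omega$. We write $|F|$ for the total length of a set $F$ of edges, and $C$ for absolute constants.

\paragraph{Contours.}
Call $F$ {\em even} if every vertex has even degree in $F$. The lift of an even set is the set of unlike edges of exactly two type assignments in the plane. Each of the two basic translations either preserves or exchanges them. This divides even sets into four classes, among them the periodic and the twisted class. Put
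$$
\Xi=\E\sum_{F\ {\rm even}}e^{-\theta|F|},
$$
and define $\Xi^\per$ and $\Xi^\tw$ by restricting the sum to one class. When $\omega$ is empty, only $F=\emptyset$ is counted. Then $Z^\tw=2e^{L^2}\Xi^\tw$ and $Z^\per=2e^{L^2}\Xi^\per-2$. Since $\Xi^\per\ge1$, we may compute $\sigma_\pm$ from $\Xi^\per/\Xi^\tw$.

For fixed $\omega$ and any edge weights $a_e\in[0,1]$, we have the standard inequality
\begin{equation}\label{Eq:Gri}
\sum_{F\ {\rm even}}\ \prod_{e\in F}a_e\le4\sum_{F\ {\rm periodic}}\ \prod_{e\in F}a_e .
\end{equation}
Indeed, code the types by $\pm1$. Twice the sum over a class equals $\sum_\tau\prod_{e=ij}(\frac{1+a_e}2\pm\frac{1-a_e}2\tau_i\tau_j)$, with all signs positive in the periodic case. After expanding the product and summing over $\tau$, each periodic term is nonnegative, and the other classes only change the signs of terms.

\paragraph{Clusters.}
The {\em flower} of an edge $e$ is the union of the closed discs $\bar B(y,r(y))$, $y\in e$. The points of $\omega$ in the flower suffice to certify that $e$ is an edge and to identify its nuclei. Cut the torus into closed square boxes of side $b$. The {\em support} of $F$ is the set of boxes that meet the flower of some edge of $F$. For a nonempty set $S$ of boxes, put
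$$
X_S(\theta)=\sum_{F\ \text{even with support}\ S}e^{-\theta|F|}.
$$
This depends only on the points in $S$. An even set splits into even sets according to the connected components of its support. By independence,
\begin{equation}\label{Eq:Gas}
\Xi=\sum_{\{S_1,\dots,S_k\}}\ \prod_i\E X_{S_i}(\theta),
\end{equation}
where $k\ge0$ and the $S_i$ are connected and do not touch each other.

All terms are nonnegative, so dropping some of the conditions of non-contact gives upper bounds. We need two of them. First, let $\mathcal B$ be a set of boxes, and let $\Xi'$ be the part of $\Xi$ coming from supports with no box in $\mathcal B$. Then
\begin{equation}\label{Eq:Avoid}
\Xi\le\Xi'\exp\Big(\sum_{S\ {\rm connected},\ S\cap\mathcal B\ne\emptyset}\E X_S(\theta)\Big).
\end{equation}
Second, let $\mathcal G$ be a family of cycles, defined by conditions on their edges and the nuclei of these edges. The sets $F$ that contain a cycle of $\mathcal G$ contribute at most $W(\mathcal G)\,\Xi$ to $\Xi$, where
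\begin{equation}\label{Eq:W}
W(\mathcal G)=\sum_{S\ {\rm connected}}\E\sum_{F\ \text{even with support}\ S}e^{-\theta|F|}\,{\bf 1}\{F\text{ contains a cycle of }\mathcal G\}.
\end{equation}
The next lemma controls these sums. It holds in every $L^q(\Pb)$, which will let us keep sharp constants when we apply H\"older's inequality.

\begin{lemma}[dilution]\label{Lem:Dil}
For all $q\ge1$ and $\varepsilon>0$ there are $B\ge1$ and $\theta_0$ with the following property. If $\theta\ge\theta_0$, $L$ is large and the boxes have side $b\in[B,2B]$, then for every box $Q$,
$$
\sum_{S\ {\rm connected},\ S\ni Q}\|X_S(\theta)\|_q\le\varepsilon .
$$
\end{lemma}

\paragraph{Straight paths.}
For small $\eta>0$ put
$$
u=\log(1/\eta),\qquad \kappa=\kappa(u)=\sqrt{3\pi u/2},\qquad s=s(u)=\sqrt{6u/\pi}.
$$
These quantities satisfy, for every $w$,
\begin{equation}\label{Eq:Id}
\frac\pi4w^2+\frac32u=\kappa w+\frac\pi4(w-s)^2 .
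\end{equation}
The following picture explains their role. Place mirror pairs of nuclei near a line, at spacing $w$. The disc of diameter $w$ between two consecutive pairs must be empty, which has probability $e^{-\pi w^2/4}$. To keep the relative excess length of order $\eta$, each pair must be aligned to within about $\eta^{1/2}$ in angle, and must match the next pair to within about $\eta$ in height. The left side of (\ref{Eq:Id}) is therefore the cost of one pair. The cost per unit length is smallest at $w=s$, where it equals $\kappa$. We now show that no other arrangement does better.

Let $A(\eta)$ be the event that $\omega$ has a winding cycle of length at most $(1+\eta)L$. Let $A(\eta,\varepsilon)$ be the event that it has such a cycle whose $(\varepsilon,s)$-regular edges have total length less than $(1-3\varepsilon)L$.

\begin{prop}\label{Pro:Rate}
As $\eta\to0$, both the lower and the upper limit of $L^{-1}\log\Pb(A(\eta))$ as $L\to\infty$ equal $-(1+o(1))\kappa$. For each $\varepsilon\in(0,1/10)$ there is $c>0$ such that, for all small $\eta$,
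$$
\limsup_{L\to\infty}L^{-1}\log\Pb(A(\eta,\varepsilon))\le-(1+c)\kappa .
$$
\end{prop}

The proof uses a local estimate and a construction. Put $\rho=u^3$ and $\xi=u^6\eta$, and take any $\Lambda\in[u^4,2u^4]$. The {\em advance} of an oriented path is its horizontal displacement. Its {\em excess} is its length minus its advance. The excess is nonnegative and additive. A path with advance in $[0,\Lambda]$ and excess at most $\xi$ moves leftward by at most $\xi$ in total, and vertically by at most
$$
\nu=\sqrt{3\Lambda\xi}=\eta^{1/2-o(1)}.
$$
A {\em crossing} is a simple path of Dirichlet edges, from a vertex within $5\rho$ of the origin to another vertex, with advance in $[\Lambda-8\rho,\Lambda]$, with excess at most $\xi$, and with $r\le\rho$ along it. A path is {\em $\varepsilon$-irregular} if the $(\varepsilon,s)$-regular edges it contains have total length less than $(1-\varepsilon)\Lambda$.

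\begin{lemma}[cost of a crossing]\label{Lem:Cross}
For a Poisson process of intensity one in the plane, a crossing exists with probability at most $e^{-(1-o(1))\kappa\Lambda}$ as $\eta\to0$, uniformly in $\Lambda$. For each $\varepsilon\in(0,1/10)$ there is $c'>0$ such that, for small $\eta$, an $\varepsilon$-irregular crossing exists with probability at most $e^{-(1+c')\kappa\Lambda}$.
\end{lemma}

\begin{lemma}[a chain of mirror pairs]\label{Lem:Chain}
For small $\eta$ and large $L$ there is an event $\mathcal E$, depending only on the points in the strip $|y_2|\le s$, such that
$$
\liminf_{L\to\infty}L^{-1}\log\Pb(\mathcal E)\ge-\kappa-C .
$$
On $\mathcal E$ there is a winding cycle in the twisted class, of length at most $(1+C\eta)L$, whose flowers lie in the strip.
\end{lemma}

\paragraph{Proof of Proposition \ref{Pro:Rate}.}
The lower bound is Lemma \ref{Lem:Chain} applied to $\eta/C$. For the upper bounds, choose $\Lambda$ so that $n=L/\Lambda$ is an integer. A winding cycle of length at most $(1+\eta)L$ lifts to a curve of period $(L,0)$, which we orient rightward. Cut one period into $n$ arcs at the first visits to the lines $y_1=i\Lambda$. Call an arc {\em straight} if its excess is at most $\xi$. At most $\eta L/\xi\le2n/u^2$ arcs are not straight.

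Let $k_i$ be the integer part of the height at which arc $i$ starts. We may take $0\le k_0\le L$, and we have $\sum_i|k_{i+1}-k_i|\le3n\Lambda$. Hence there are at most $(L+1)(C\Lambda)^n$ possible sequences $(k_i)$.

Suppose that arc $i$ is straight. Consider its part between the first visits to the abscissas $i\Lambda+2\rho$ and $(i+1)\Lambda-2\rho$. There are two cases.

If $r>\rho$ somewhere on this part, then one of the discs of radius $\rho/2$ centered at $(i\Lambda+j,k_i)$, with $j$ an integer in $[\rho,\Lambda-\rho]$, is empty. For given $k_i$ this has probability at most $\Lambda e^{-\pi u^6/4}$. That is negligible, since $\kappa\Lambda=O(u^{9/2})$.

Otherwise, remove the two incomplete edges at the ends, each of length at most $2\rho$. What remains is a crossing relative to the origin $(i\Lambda,k_i)$, with all its flowers in the slab $i\Lambda<y_1<(i+1)\Lambda$. It is $\varepsilon$-irregular if the arc is.

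For given $k_i$, both events depend only on the points of slab $i$ within $2\rho$ of height $k_i$. They are therefore independent for different $i$, and Lemma \ref{Lem:Cross} applies when $L$ is large. We sum over $(k_i)$ and over the $3^n$ ways to label the arcs as not straight, straight and irregular, or straight and not irregular. As $\log(C\Lambda)=o(\kappa\Lambda)$, we get $\Pb(A(\eta))\le(L+1)e^{-(1-o(1))\kappa L}$.

On $A(\eta,\varepsilon)$, at least $\varepsilon n$ arcs are straight and $\varepsilon$-irregular. Otherwise the regular edges would have total length at least $(1-\varepsilon-2u^{-2})(1-\varepsilon)L\ge(1-3\varepsilon)L$. The same sum now gives $\Pb(A(\eta,\varepsilon))\le(L+1)e^{-(1+\varepsilon c'-o(1))\kappa L}$.
\eop

\section{Results}\label{Sec:Results}

\subsection{The surface tension at strong adhesion}

\begin{theorem}\label{Thm:Tension}
For the planar two-type model with parameters (\ref{Eq:Par}) and unit activity,
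$$
\sigma_\pm(\theta)=\theta+(1+o(1))\sqrt{\frac{3\pi}2\log\theta}\qquad\text{as }\theta\to\infty .
$$
\end{theorem}

\paragraph{Proof of the upper bound.}
Fix $\varepsilon>0$, and take the boxes given by Lemma \ref{Lem:Dil} with $q=1$. Let $\eta=1/\theta$. Let $\mathcal B$ be the set of boxes that meet the strip of Lemma \ref{Lem:Chain}. There are at most $3sL$ of them.

On $\mathcal E$, we can add the cycle of Lemma \ref{Lem:Chain} to any periodic $F$ whose support has no box in $\mathcal B$. This gives distinct twisted sets. The sum over such $F$ is independent of $\mathcal E$. Its expectation is at least $\Xi'/4$, by (\ref{Eq:Gri}) with $a_e=0$ on the excluded edges. Using (\ref{Eq:Avoid}) and $\Xi\ge\Xi^\per$, we obtain
$$
\Xi^\tw\ge\tfrac14\,e^{-(\theta+C)L}\,\Pb(\mathcal E)\,e^{-3\varepsilon sL}\,\Xi^\per .
$$
Hence $\sigma_+\le\theta+\kappa+C+3\varepsilon s$ for large $\theta$. Here $u=\log\theta$, $s=2\kappa/\pi$, and $\varepsilon$ is arbitrary.

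\paragraph{Proof of the lower bound.}
Fix $q>1$, and take the boxes and $\theta_0$ given by Lemma \ref{Lem:Dil} with $\varepsilon=1$. Now let $\eta=(\log\theta)/\theta$, so that $u\sim\log\theta$. Let $\mathcal G$ be a family of winding cycles. Let $A$ be an event that occurs whenever $\mathcal G$ has a member of length at most $(1+\eta)L$. If $F$ contains a cycle of $\mathcal G$ and $\theta\ge\theta_0$, then
$$
e^{-\theta|F|}\le e^{-\theta_0|F|}\,e^{-(\theta-\theta_0)L}\big(e^{-(\theta-\theta_0)\eta L}+{\bf 1}_A\big).
$$
Insert this in (\ref{Eq:W}). H\"older's inequality and Lemma \ref{Lem:Dil} at $\theta_0$ give
\begin{equation}\label{Eq:Key}
W(\mathcal G)\le L^2e^{-(\theta-\theta_0)L}\big(e^{-(\theta-\theta_0)\eta L}+\Pb(A)^{1-1/q}\big).
\end{equation}
Note that $(\theta-\theta_0)\eta\sim\log\theta$ is much larger than $\kappa$.

Take for $\mathcal G$ all winding cycles, and $A=A(\eta)$. By (\ref{Eq:Gri}), $\Xi^\tw\le W(\mathcal G)\,\Xi\le4W(\mathcal G)\,\Xi^\per$. Proposition \ref{Pro:Rate} yields
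$$
\sigma_-\ge\theta-\theta_0+(1-1/q-o(1))\kappa .
$$
Since $\theta_0$ depends only on $q$, we conclude by letting $\theta\to\infty$ and then $q\to\infty$.
\eop

\subsection{The structure of the interface}

\begin{theorem}\label{Thm:Struct}
Consider the same model, and let $\varepsilon>0$. For every sufficiently large $\theta$, the following holds with $P^\tw$-probability tending to one as $L\to\infty$. Every interface has length at most $(1+\theta^{-1}\log\theta)L$, and its $\big(\varepsilon,\sqrt{(6/\pi)\log\theta}\,\big)$-regular edges have total length at least $(1-\varepsilon)L$.
\end{theorem}

\paragraph{Proof.}
We may assume $\varepsilon<1/10$. Keep $\eta=(\log\theta)/\theta$, and let $\mathcal G$ be the family of winding cycles that violate the conclusion. Since $s(u)\sim s(\log\theta)$, we can take $A=A(\eta,\varepsilon/3)$ in (\ref{Eq:Key}) when $\theta$ is large. The probability that some interface lies in $\mathcal G$ is at most $4W(\mathcal G)\,\Xi^\per/\Xi^\tw$. By Proposition \ref{Pro:Rate} and Theorem \ref{Thm:Tension}, its exponential rate in $L$ is at most
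$$
\theta_0-(1-1/q)(1+c)\kappa+(1+o(1))\kappa .
$$
Choose $q$ so that $(1-1/q)(1+c)>1$. The rate is then negative for large $\theta$.
\eop

\subsection{Frozen nuclei}

The leading term $\theta$ in Theorem \ref{Thm:Tension} depends on the nuclei being free to move. Suppose instead that they are frozen at a Poisson sample $\omega$, and that only the types are summed over. Write $R(\omega)$ for the ratio of the twisted to the periodic sum.

\begin{prop}
Under (\ref{Eq:Par}) there is $c>0$ such that, for all large $\theta$, the probability that $-L^{-1}\log R(\omega)\ge(1+c)\theta$ tends to one as $L\to\infty$.
\end{prop}

\paragraph{Proof.}
Removing a winding cycle from a twisted set leaves an even set. By (\ref{Eq:Gri}), $R(\omega)\le4\sum_g e^{-\theta|g|}$, the sum being over winding cycles $g$. Fix $\eta$ so small that $\Pb(A(\eta))\to0$, and take $\theta_0$ from Lemma \ref{Lem:Dil} with $q=\varepsilon=1$. By Markov's inequality, $\sum_g e^{-\theta_0|g|}\le L^3$ with probability at least $1-1/L$. Outside $A(\eta)$ we then have $R(\omega)\le4L^3e^{-(\theta-\theta_0)(1+\eta)L}$. Take $c=\eta/2$.
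\eop

\section{Discussion}

Without elasticity, the formula $\gamma_{12}$ of \cite{EF} gives the right surface tension to leading order at strong adhesion. It does so because the nuclei along the boundary organize into mirror pairs, and it fails already at leading order when they are frozen. Each pair costs about $\frac32\log\theta$ in entropy. The tissue saves pairs by clearing discs between them, and the balance of the two costs fixes both the correction to the tension and the length of the contacts.

These results have limits. We have not shown that $\sigma_-=\sigma_+$ for fixed $\theta$, and we give no rate for the $o(1)$ terms. The theorems make no quantitative prediction for the simulations of \cite{EF}, which include elasticity and use moderate adhesion. An elastic term changes the cost of an empty disc. An upper bound on the distance between neighbors, as assumed in \cite{EF} for the convergence of the sampler, forbids large empty discs altogether. We expect the correction to diverge in both cases, possibly at a different rate, but we have not proved this. The three-dimensional model and the effect on the engulfment threshold also remain open.

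\section*{Appendix}

\paragraph{Proof of Lemma \ref{Lem:Dil}}\

Call an edge {\em wide} if $r>2b$ somewhere on it, and {\em narrow} otherwise. By planarity of the lifted Delaunay graph, at most $3N$ edges have both their nuclei in a given set of $N$ nuclei.

\medskip
{\bf 1. Wide edges are few.} A nucleus $x$ of a wide edge lies on the boundary of an empty disc of radius $2b$. Consider the eight quadrants with apex $x$ whose axes point at multiples of $\pi/4$. One of them has all its directions within $3\pi/8$ of the inward normal of the disc. Since $4b\cos(3\pi/8)>\sqrt2\,b$, this quadrant contains no other nucleus from the box of $x$.

The nuclei of a box $Q$ that have an empty quadrant in the same direction form a monotone sequence, either for the standard axes or for the axes turned by $\pi/4$. Let $M_Q$ be the largest size of such a monotone sequence in $\omega\cap Q$. At most $24\sum_{Q\in S}M_Q$ wide edges have their nuclei in $S$.

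For either choice of axes, $Q$ lies in an aligned square of area $2b^2$. The usual first moment bound for monotone sequences \cite{Ham} gives, for $K\ge1$,
\begin{equation}\label{Eq:Mon}
\E K^{M_Q}\le4\sum_{k\ge0}\frac{(2Kb^2)^k}{(k!)^2}\le4e^{2\sqrt{2K}\,b}.
\end{equation}

Let $V_Q$ be the indicator that some box of the $15\times15$ block centered at $Q$ is empty. Then $\E V_Q\le225e^{-b^2}$. If $Q$ meets the flower of a wide edge, then $V_Q=1$. Indeed, $Q$ either meets a flower disc of radius more than $2b$, or lies within $4b$ of a nucleus of the edge. In both cases an empty disc of radius $2b$ has its center within $6b$ of $Q$, and this disc contains the box of its center.

\medskip
{\bf 2. Narrow edges are local.} The flower of a narrow edge lies within $4b$ of either of its nuclei. It therefore meets at most $100$ boxes. If it meets $Q$, it lies in the disc of radius $20B$ concentric with $Q$. Let $\mathcal N_Q$ be the set of all edges whose flower lies in that disc, and put
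$$
t_Q=\min_{e\in\mathcal N_Q}|e|\in(0,\infty],\qquad T_Q=\sum_{e\in\mathcal N_Q}e^{-\theta|e|/2}.
$$
For large $L$, their laws depend neither on $b$ nor on $L$. The size of $\mathcal N_Q$ is at most three times a Poisson variable. For fixed $B$ and $p$, dominated convergence gives
\begin{equation}\label{Eq:Dom}
\|e^{T_Q}\|_p\to1,\qquad\|e^{-\theta t_Q/200}\|_p\to0\qquad(\theta\to\infty).
\end{equation}

\medskip
{\bf 3. Conclusion.} Let $F$ have support $S$. Every $Q\in S$ with $V_Q=0$ meets the flower of a narrow edge of $F$, so $100|F|\ge\sum_{Q\in S:\,V_Q=0}t_Q$. Also, the sum of $e^{-\theta|F|/2}$ over all $F$ with support $S$ is at most $\prod_{Q\in S}2^{24M_Q}e^{T_Q}$. Hence
$$
X_S(\theta)\le\prod_{Q\in S}Y_Q,\qquad Y_Q=\big(V_Q+e^{-\theta t_Q/200}\big)\,2^{24M_Q}\,e^{T_Q}.
$$
Each $Y_Q$ depends only on the points within $20b$ of the center of $Q$. The boxes can thus be divided into an absolute number $m_0$ of families, within each of which the $Y_Q$ are independent. H\"older's inequality gives $\|X_S\|_q\le\|Y_Q\|_p^{\#S}$ with $p=qm_0$. By (\ref{Eq:Mon}), for a constant $C_p$ depending only on $p$,
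$$
\|Y_Q\|_p\le\Big(\big(225e^{-B^2}\big)^{1/(3p)}+\|e^{-\theta t_Q/200}\|_{3p}\Big)\,e^{C_pB}\,\|e^{T_Q}\|_{3p}.
$$
By (\ref{Eq:Dom}), this is arbitrarily small if we take first $B$ and then $\theta$ large. At most $C^k$ connected sets of $k$ boxes contain $Q$, and the lemma follows.
\eop

\paragraph{Proof of Lemma \ref{Lem:Cross}}\

Almost surely, all vertices have degree three.

\medskip
{\bf 1. Reduction to a shortest path.} Let $g$ be a crossing, and let $g^*$ be a shortest path of edges with the same endpoints. Its excess is at most $\xi$. Both paths lie in the horizontal band of half-width $\nu$ around their starting point, and every point of $g^*$ is within distance $1$ of $g$. As $r$ is $1$-Lipschitz, $r\le2\rho$ on $g^*$.

If $g^*$ meets a closed cell at two vertices, it follows the boundary of that cell between them. Indeed, the nearest-point projection onto the cell is $1$-Lipschitz, and maps the path to a path in the boundary of the cell. It strictly shortens any edge that leaves the cell, because near a vertex it is the projection onto a convex cone not containing that edge.

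Write $v_0,\dots,v_n$ for the vertices of $g^*$ and $e_1,\dots,e_n$ for its edges. For $k\ge1$, let $x_k$ be the nucleus at $v_k$ that is not a nucleus of $e_k$. By the previous paragraph, $x_1,\dots,x_n$ and the three nuclei at $v_0$ are all distinct. Call a path {\em taut} if it has this property and satisfies the definition of a crossing with the bound $r\le2\rho$ in place of $r\le\rho$.

\medskip
{\bf 2. The price of an edge.} In a taut path, let $e_k$ have length $t_k$ and direction $\alpha_k\in(-\pi,\pi]$. Let $\ell_k$ be the distance between its nuclei. Then
\begin{equation}\label{Eq:Con}
t_k\le4\rho,\qquad\ell_k\le4\rho,\qquad t_k(1-\cos\alpha_k)\le\xi .
\end{equation}
Put $\delta=u^{-4}$. Call $e_k$ {\em steep} if $|\alpha_k|>\delta$, and {\em flat} otherwise. A flat edge is {\em thin} if $\ell_k<\eta^{1/4}$, and {\em thick} otherwise. Give the price $p(e)=1/2$ to thick edges, $3/4$ to thin edges and $1$ to steep edges. Let $U$ be the union of the empty open discs $B(v_k,r(v_k))$, with area $|U|$. The {\em cost} of the path is
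$$
\mathcal C=|U|+u\sum_kp(e_k).
$$
We claim that for fixed $\zeta\in(0,1)$, small $\eta$ and all $a\ge0$,
\begin{equation}\label{Eq:Cost}
\Pb(\text{some taut path has }\mathcal C\ge a)\le\eta^{-2}e^{-(1-\zeta)a}.
\end{equation}

We use the multivariate Mecke formula \cite[Theorem 4.4]{LP}. It states that, for $f\ge0$, the expected sum of $f({\bf x},\omega)$ over tuples ${\bf x}$ of distinct points of $\omega$ is $\int\E f({\bf x},\omega\cup{\bf x})\,d{\bf x}$. The expected number of taut paths of a given description is therefore at most the integral of $e^{-|U|}$ over their $n+3$ nuclei, summed over the left or right turns.

We change variables in the manner of Blaschke and Petkantschin, one nucleus at a time. Let $e_{n+1}$ be either of the other edges at $v_n$. The edge $e_{k+1}$ separates $x_k$ from one of the two nuclei of $e_k$, say $x$. Let ${\bf t}$ be the unit direction of $e_k$, and ${\bf n}$ the unit normal of $e_{k+1}$. Then
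$$
x_k=x+2\langle v_{k-1}+t_k{\bf t}-x,{\bf n}\rangle\,{\bf n}.
$$
Given the earlier nuclei and the choice of $x$, the map $(t_k,\alpha_{k+1})\mapsto x_k$ has Jacobian
$$
4\,|\langle{\bf t},{\bf n}\rangle|\,|\langle v_k-x,{\bf n}\rangle|\le2\ell_{k+1}.
$$

Fix which edges are thick, thin and steep. By (\ref{Eq:Con}), the allowed set of $(t_k,\alpha_k)$ has area at most $C\sqrt{\rho\xi}$ for a flat edge, and at most $C\xi/\delta^2$ for a steep edge. The factor $2\ell_k$ is at most $8\rho$, and at most $2\eta^{1/4}$ for a thin edge. So each $e_k$ with $2\le k\le n$ contributes at most $\eta^{p(e_k)-o(1)}$, including the factor $2$ for the turn. The remaining variables are $t_1$, $\alpha_{n+1}$ and the three nuclei at $v_0$, which lie within $7\rho$ of the origin. Together with the last Jacobian they contribute $\eta^{-o(1)}\le\eta^{p(e_1)-2}$.

Put $P=\sum_kp(e_k)\ge n/2$. When $\mathcal C\ge a$, we have $e^{-|U|}\le e^{-(1-\zeta)(a-uP)}$. The expected number of taut paths with $\mathcal C\ge a$ is thus at most
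$$
\eta^{-2}e^{-(1-\zeta)a}\sum_{n\ge1}\big(3\eta^{\zeta/2-o(1)}\big)^n .
$$
This proves (\ref{Eq:Cost}).

\medskip
{\bf 3. Every taut path is costly.} Split each maximal run of flat edges into consecutive groups of four, possibly followed by one shorter group. Attach to a shorter group the steep edge that follows it. If the path ends there, attach a fictitious one. Let $p_j$ be the total price of group $j$, including the attached edge. Then $p_j=3/2$ if the group is a single thick edge, and $p_j\ge7/4$ in every other case. In particular, the number $N$ of groups is at most $\mathcal C/u+1$.

Let $w_j$ be the advance of the flat edges of group $j$. The steep edges have total length at most $\xi/(1-\cos\delta)<1$. Hence $\sum_jw_j\ge\Lambda-9\rho$.

Follow the nucleus on the left of the path along a group. At a vertex between two flat edges, either it stays the same or the right nucleus does. In the second case, the old and new left nuclei are reflections of one point in two lines that meet at the vertex at an angle at most $2\delta$. They are then at most $4\delta\cdot2\rho=8/u$ apart. A group has at most three such vertices. So the values $r_j\ge r_j'$ of $r$ at the two ends of its flat part satisfy
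$$
r_j+r_j'\ge\tilde w_j:=\max(w_j-1,0).
$$

Put $a_j=\min(r_j,\tilde w_j)$, so that $\tilde w_j-a_j\le r_j'$. At the two ends, draw half-discs of radii $a_j$ and $\tilde w_j-a_j$, with vertical diameters and facing each other. They are disjoint, they lie in $U$, and they lie in the vertical strip spanned by the flat edges of the group. Their total area is
$$
\frac\pi4\tilde w_j^2+\pi\big(a_j-\tilde w_j/2\big)^2 .
$$
The strips of different groups overlap only because the path moves leftward. The total width of overlap, counted with multiplicity, is at most $\xi$. The half-discs have height at most $4\rho$, so adding their areas overcounts by at most $4\rho\xi<1$. By (\ref{Eq:Id}),
$$
\mathcal C\ge\sum_j(\kappa\tilde w_j+d_j)-u-1,\qquad
d_j=\frac\pi4(\tilde w_j-s)^2+\pi\Big(a_j-\frac{\tilde w_j}2\Big)^2+u\Big(p_j-\frac32\Big)\ge0 .
$$
Since $\sum_j\tilde w_j\ge\Lambda-9\rho-N$ and $\kappa N\le(\kappa/u)\,\mathcal C+\kappa$, we obtain
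\begin{equation}\label{Eq:Low}
\mathcal C\ge(1-o(1))\Big(\kappa\Lambda+\sum_jd_j\Big).
\end{equation}
As $u=o(\kappa\Lambda)$ and $\zeta$ is arbitrary, (\ref{Eq:Cost}) and (\ref{Eq:Low}) prove the first assertion.

\medskip
{\bf 4. Irregular crossings cost more.} Call a group {\em good} if it consists of a single thick $(\varepsilon,s)$-regular edge. We claim that there is $c_1=c_1(\varepsilon)>0$ such that every other group has $d_j\ge c_1\kappa w_j$.

Suppose that $d_j<c_1\kappa w_j$, with $c_1$ small. Recall that $\kappa=\pi s/2$ and $u=\pi s^2/6$. The first term of $d_j$ gives $|\tilde w_j-s|\le C\sqrt{c_1}\,s$, and hence $d_j\le Cc_1s^2$. The third term then forces $p_j=3/2$, so the group is a single thick edge. Its length $t$ satisfies $|t-s|\le C\sqrt{c_1}\,s$ for small $\eta$. The second term gives $a_j\le(1/2+C\sqrt{c_1})s<\tilde w_j$, so that $r_j=a_j$. The squared distance from either nucleus to the midpoint of the edge is
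$$
\frac{r_j^2+r_j'^2}2-\frac{t^2}4\le C\sqrt{c_1}\,s^2 .
$$
For $c_1$ small enough the group is good, which proves the claim.

Next, the edge $e$ of a good group of $g^*$ also belongs to $g$. The segment joining its two nuclei has its midpoint on $e$, at distance at least $s/3$ from the ends of $e$. By convexity of the two cells, it meets no edge at any other point. It is within an angle $\delta$ of the vertical, and its length is at least $\eta^{1/4}$, which is much larger than $\nu$. It therefore cuts across the band of Step 1 and separates the endpoints of $g$ within it. So $g$ passes through an interior point of $e$, and contains $e$.

If $g$ is $\varepsilon$-irregular, the good groups of $g^*$ thus have total advance less than $(1-\varepsilon)\Lambda$. The other groups have total advance at least $\varepsilon\Lambda-9\rho\ge\varepsilon\Lambda/2$. By (\ref{Eq:Low}), $\mathcal C\ge(1+c_1\varepsilon/2-o(1))\kappa\Lambda$. The second assertion follows from (\ref{Eq:Cost}) with $\zeta$ small.
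\eop

\paragraph{Proof of Lemma \ref{Lem:Chain}}\

Let $m=\lceil L/s\rceil$ and $w=L/m$, so that $w\to s$ as $L\to\infty$. All choices below are periodic in $j$ with period $m$, up to translation by $(L,0)$.

\medskip
{\bf 1. The nuclei.} Choose upper nuclei $x_j\in[jw,jw+1]\times[1,2]$. The bisector $\beta_j$ of $x_j$ and $x_{j+1}$ makes an angle $O(1/w)$ with the vertical. It meets the horizontal axis at $(j+\frac12)w+O(1)$. Choose heights
$$
h_j\in[0,\sqrt\eta\,],\qquad h_j'\in[h_{j+1}-\eta,\,h_{j+1}+\eta].
$$
Let $P_j\in\beta_{j-1}$ and $P_j'\in\beta_j$ be the points at heights $h_j$ and $h_j'$. Let $l_j$ be the line through them. The lower nucleus $x_j'$ is the mirror image of $x_j$ in $l_j$.

The allowed heights fill a volume $(2\eta^{3/2})^m$. Given the upper nuclei, the map $(h_j,h_j')\mapsto x_j'$ is injective. To find its Jacobian, describe $l_j$ by its slope and by its height below $x_j$. In these coordinates, $(h_j,h_j')$ has Jacobian $(1+o(1))w$, and $x_j'$ has Jacobian $4+o(1)$ times the height of $x_j$. The Jacobian of the map is therefore at least $1/w$. So the configurations $(x_j,x_j')_{1\le j\le m}$ fill a volume at least $(\eta^{3/2}/w)^m$.

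\medskip
{\bf 2. The cycle.} The function
$$
f(y)=\min_j|y-x_j|^2-\min_j|y-x_j'|^2
$$
is piecewise affine. It satisfies $\partial_2f\le-3$ on every piece, and $\partial_1f=O(w)$ for $|y_2|\le1$. Its zero set $g$ is the boundary between the upper and the lower cells in the tessellation generated by the two rows. It is the graph of a periodic function, with slope $O(w)$ as long as $|y_2|\le1$.

Let $y\in[P_j,P_j']$ be at distance at least $\eta$ from both ends, and put $d=|y-P_j'|$. Then $|y-x_j|=|y-x_j'|$, while
$$
|y-x_{j+1}|^2-|y-x_j|^2\ge wd,\qquad
\big||y-x_{j+1}'|^2-|y-x_{j+1}|^2\big|\le C(\eta+d\sqrt\eta\,).
$$
The second bound holds because its left side is $O({\rm dist}(y,l_{j+1}))$. Since $w$ is large and $d\ge\eta$, both nuclei of pair $j+1$ are farther from $y$ than those of pair $j$. The same argument applies to pair $j-1$, and the other pairs are at distance at least $3w/2-O(1)$. Hence $y\in g$.

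So $g$ consists of $m$ segments of slope $O(\sqrt\eta)$ and $m$ connecting pieces of width $O(\eta)$ and slope $O(w)$. It stays in $|y_2|\le1$, and its length is at most $(1+C\eta)L$.

\medskip
{\bf 3. The empty region.} If $y\in g$ and $|y_1-jw|\le w/2$, then $|y-x_j|\le|y_1-jw|+4$. The flowers of $g$ therefore lie in the union $D$ of the $m$ closed discs of radius $w/2+5$ centered at the points $((j+\frac12)w,0)$. For small $\eta$, $D$ lies in the strip $|y_2|\le s$.

Let $\mathcal E$ be the event that $\omega\cap D$ is exactly one of the configurations of Step 1. On $\mathcal E$, the curve $g$ is a cycle of edges of $\omega$. It is a graph over the horizontal circle, so it is in the twisted class. Finally,
$$
\Pb(\mathcal E)\ge e^{-m\pi(w/2+5)^2}\big(\eta^{3/2}/w\big)^m .
$$
By (\ref{Eq:Id}),
$$
\liminf_{L\to\infty}\frac1L\log\Pb(\mathcal E)\ge-\frac1s\Big(\frac\pi4s^2+\frac32u\Big)-C=-\kappa-C .
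$$
\eop

\end{document}
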